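# A Depth–Margin Trade-off for Deep Multiple Kernel Learning with Convex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhang (2023) give a generalization bound of order $\sqrt{lm\ln l/(\gamma^2n)}$ for deep multiple kernel machines of depth $l$, width $m$ and normalized margin $\gamma$. They ask for better dependence on the depth and on the regularization parameter, which sets the margin. We show that these two improvements compete. Consider normalized kernels and convex weights, with polynomial layers or Gaussian layers of slope above one. Up to logarithmic factors, the worst-case minimax rate is $\sqrt{S/n}$, where
$$S=\gamma^{-2}+\min\{m\gamma^{-2},\,lm^2\}.$$
The lower bound assumes that $n\ge S$, that $m$, $1/\gamma$ and $l/\ln m$ exceed constants, and that $l$ or $1/\gamma$ is at most polynomial in $m$. It rules out every rate with $S=m^{1-\epsilon}\gamma^{-2}+l^{1-\epsilon}\mathrm{poly}(m)$. For Laplacian layers both improvements are possible together: $lm^2$ is replaced by $m^2$, and the polynomial restriction is not needed.

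## 1. Introduction

A deep multiple kernel machine (DMKM) alternates two operations. It mixes $m$ kernels with learned weights, and it passes each mixture through a polynomial, Gaussian or Laplacian kernel. The basic statistical question is how many samples each additional layer costs.

Zhang and Zhang (2023) give an upper bound of order $\sqrt{lm\ln l/(\gamma^2n)}$ and a lower bound of order $1/\sqrt n$, which involves neither depth nor width. Their conclusion asks for a weaker dependence on the depth. Their Remark 5.5 asks for a weaker dependence on the regularization parameter, or equivalently on the margin. For shallow kernel learning, the known improvement of the second kind makes the cost of learning the kernel *add* to $\gamma^{-2}$ instead of multiplying it (Srebro & Ben-David, 2006).

We determine how far these two improvements can go for convex weights, normalized base kernels and $m$ kernels per layer. The answer depends on an *effective depth* $L$. It equals $l$ for polynomial and Gaussian layers and is less than $2$ for Laplacian layers. Our contributions are the following.

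- **A lower bound that grows with the depth.** With one Gaussian base kernel per input coordinate, DMKMs shatter order $\gamma^{-2}+\min\{m\gamma^{-2},\,m^2(1+L/\ln m)\}$ points at margin $\gamma$. This holds when $m$, $1/\gamma$ and $l/\ln m$ are large enough and $\min\{L,1/\gamma\}$ is polynomial in $m$. Gaussian layers must have slope above one, and this condition is necessary.
- **An upper bound that matches up to logarithms.** The kernel class has metric entropy $\widetilde O(Lm^2)$, although its Lipschitz constant can be exponential in $l$ or infinite. For Laplacian layers, the bound does not involve $l$ even inside logarithms.
- **A correction.** For these layers and $C\ln m\le l\le\mathrm{poly}(m)$, the kernel pseudo-dimension can be $\widetilde\Omega(Lm^2)$. The bound $m$ in Theorem 6.2 of Zhang and Zhang therefore fails, even for convex weights.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the upper bounds, and Section 6 gives the lower bound. Sections 7 and 8 discuss the results. Complete proofs are in the appendices.

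## 2. Related Work

### 2.1. Deep Kernels

Cho and Saul (2009) composed kernel feature maps. Zhuang et al. (2011) and Strobl and Visweswaran (2013) added learned nonnegative weights. For fixed kernels, Daniely et al. (2016) and Liang and Tran-Bach (2020) describe the convergence of iterated compositions to a fixed point, with a transition at slope one. We use that convergence to compute indicator functions. Bietti and Bach (2021) observe that iterating a square-root singularity halves its exponent at each layer. The same effect underlies our result for Laplacian layers.

### 2.2. Capacity-based Bounds for Learning Kernels

For one layer of convex combinations, Cortes et al. (2010) prove the rate $\sqrt{\ln m/(\gamma^2n)}$. For a kernel class of pseudo-dimension $p$, Ying and Campbell (2010) obtain $\sqrt{p/(\gamma^2n)}$, and Srebro and Ben-David (2006) obtain $\widetilde O(\sqrt{(\gamma^{-2}+p)/n})$.

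For deep kernels, Strobl and Visweswaran (2013) assert that $p$ is at most the number of weights. Parameter counting does not justify this, since polynomial networks can have VC dimension of order weights times depth (Sakurai, 1998). The generic estimate for polynomial layers is $p=O(l^2m^2)$. Mohammadigohari and Sang (2026) bound a different recursive Gaussian family by a product of layerwise factors. We know of no published lower bound for DMKMs that grows with the depth.

Our proofs borrow several ideas:

- the mixed-norm inequality of Littlewood (1930) and Bohnenblust and Hille (1931);
- Maurey's sampling argument (Pisier, 1981);
- the use of registers to simulate a wide network by a narrow one (Kidger & Lyons, 2020);
- contraction of concave maps in logarithmic coordinates (Lemmens & Nussbaum, 2012);
- the perceptron covering argument of Zhang (2002).

## 3. Preliminaries

A sample $D$ consists of $n$ independent draws from a distribution on $\mathcal X\times\{-1,1\}$. Write $\operatorname{err}(f)=\Pr(\operatorname{sgn}f(x)\ne y)$ and $\operatorname{err}_\gamma(f)=\Pr(yf(x)<\gamma)$. Let $\widehat{\operatorname{err}}_\gamma$ be the empirical version of the latter.

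Kernels are positive semidefinite. A kernel is *normalized* if $K(x,x)=1$ for all $x$. We write $K\succeq K'$ if $K-K'$ is a kernel, and $J$ for the constant kernel $1$. Functions and powers of kernels act entrywise.

### 3.1. Deep Multiple Kernel Learning

The composition $g$ is one of
$$g(t)=t^d\quad(d=2,3,\dots),\qquad g(t)=e^{-\nu(1-t)^\alpha}\quad(\nu>0,\ \tfrac12\le\alpha\le1).\tag{1}$$
A normalized kernel has squared feature distance $2(1-K)$. Hence $\alpha=1$ is the Gaussian composition, with slope $g'(1)=\nu$, and $\alpha=\frac12$ is the Laplacian composition. Each $g$ is a power series whose coefficients are nonnegative and sum to one. For the second family, this follows from the nonnegative expansion of $1-(1-t)^\alpha$.

We set $\alpha=1$ for polynomials and define the **effective depth**
$$L=1+\alpha+\dots+\alpha^{l-1}.$$
We call $g$ **expanding** if it is polynomial, or Laplacian, or has $\nu>1$.

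Given normalized base kernels $K^1_1,\dots,K^1_m$, a network computes
$$K^i_s=g\Big(\sum_{t=1}^m\omega^i_{st}K^{i-1}_t\Big),\qquad \omega^i_{st}\ge0,\quad\sum_t\omega^i_{st}=1,\tag{2}$$
for $2\le i\le l$ and $s\in[m]$. Let $\mathcal K_l$ be the set of kernels that can occur in layer $l$. Let $\mathcal F_l$ be the union of the unit balls of their reproducing kernel Hilbert spaces.

The class $\mathcal K_l$ lies inside the domain $\mathcal K^l_{mul}$ of Zhang and Zhang for span, linear or convex combinations, so our lower bounds apply to all three. Our upper bounds concern the architecture (2). Their analysis uses balls of radius $1/\lambda$, which amounts to replacing $\gamma$ by $\lambda\gamma$.

Throughout, $m,l\ge2$ and $\varepsilon,\gamma\in(0,1]$. Constants $c,C>0$ depend only on $d$ or $\nu$, and in Section 6 on an integer $a$. They never depend on $\alpha$.

### 3.2. Related Complexity Measures

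**Definition 3.1** (margin dimension). A class $\mathcal F$ *$\gamma$-shatters* a finite set if, for every labeling $\sigma$ of the set, some $f\in\mathcal F$ has $\sigma f\ge\gamma$ on it. The largest size of such a set is $\dim_\gamma\mathcal F$.

**Definition 3.2** (covering numbers). $H(\varepsilon)$ is the logarithm of the $\varepsilon$-covering number of $\mathcal K_l$ in the supremum norm on $\mathcal X^2$. The uniform covering number $\mathcal N_\infty(\varepsilon,\mathcal F,n)$ is the largest supremum-norm covering number of a restriction of $\mathcal F$ to $n$ points.

**Definition 3.3** (Rademacher and chaos complexities). For independent uniform signs $\sigma_i$,
$$\hat R_D(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(x_i)\Big|,\qquad \hat U_D(\mathcal K)=\mathbb E\sup_{K\in\mathcal K}\Big|\frac1n\sum_{i<j}\sigma_i\sigma_jK(x_i,x_j)\Big|.$$

Finally, $\operatorname{Pdim}\mathcal K$ is the pseudo-dimension of $\mathcal K$ as a class of functions on $\mathcal X^2$.

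## 4. Estimating the Covering Number and the Rademacher Complexity

The base kernels in Sections 4 and 5 are arbitrary normalized kernels.

The composition lemma of Zhang and Zhang uses $1$-Lipschitz layers. Expanding layers are not $1$-Lipschitz in the usual metric, but they are in the hyperbolic metric.

**Lemma 4.1.** *For polynomial and Gaussian compositions, $H(\varepsilon)\le Clm^2\ln(lm/\varepsilon)$.*

*Proof Sketch.* By the Schwarz–Pick lemma, no layer increases hyperbolic distance. Relative errors in the weights therefore accumulate additively. □

**Lemma 4.2.** *For $g(t)=e^{-\nu(1-t)^\alpha}$, we have $H(\varepsilon)\le CLm^2\ln^2(Lm/\varepsilon)$.*

*Proof Sketch.* Replacing sums by maxima collapses any number of bottom layers into one $m\times m$ matrix. The top layers shrink the logarithm of the resulting multiplicative error geometrically. □

We also need the following consequence of the estimates of Ying and Campbell (2010).

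**Lemma 4.3.** *For every sample, $n\hat R_D(\mathcal F_l)^2\le C\min\{m,\ 1+g'(1)^{l-1}\ln m\}$.*

*Proof Sketch.* Every deep kernel is a mixture of products of base kernels. □

## 5. Generalization Bounds Based on the Uniform Covering Number

**Lemma 5.1.** *With $k=\lceil100/\gamma^2\rceil$,*
$$\ln\mathcal N_\infty(\gamma/2,\mathcal F_l,n)\le H(\gamma^2/100)+k\ln(e+2en/k).$$
*Consequently, $\dim_\gamma\mathcal F_l\le C\big(\gamma^{-2}+H(\gamma^2/100)\big)$.*

*Proof Sketch.* Approximate a predictor by $k$ kernel sections, and then round the kernel. □

**Theorem 5.2.** *Let*
$$S^+=\gamma^{-2}+\min\{m\gamma^{-2},\ Lm^2\ln^2(Lm/\gamma)\}.$$
*Then $\dim_\gamma\mathcal F_l\le CS^+$. With probability at least $1-\delta$, every $f\in\mathcal F_l$ satisfies*
$$\operatorname{err}(f)\le\widehat{\operatorname{err}}_\gamma(f)+C\sqrt{\frac{S^++\gamma^{-2}\ln n+\ln(1/\delta)}{n}}.$$
*For a minimizer of $\widehat{\operatorname{err}}_\gamma$, the first term on the right may be replaced by $\inf_{f\in\mathcal F_l}\operatorname{err}_\gamma(f)$.*

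**Remark 5.3.** For Laplacian layers the rate is $\widetilde O(\sqrt{(\gamma^{-2}+m^2)/n})$ at every depth. It is both additive and independent of the depth.

## 6. A Lower Bound Based on the Margin Dimension

In this section $g$ is expanding, $\mathcal X=\mathbb R^m$, and
$$K^1_t(x,x')=e^{-(x_t-x'_t)^2},\qquad t\in[m].\tag{3}$$

A *box* in a grid $G=[p_1]\times\dots\times[p_r]$ is a product of arbitrary subsets of the factors. A *balanced average of $k$ boxes* is a function $\frac1k\sum_{s=1}^k\epsilon_s\mathbf 1_{B_s}$, where the $B_s$ are boxes and the signs $\epsilon_s\in\{-1,1\}$ sum to zero.

**Lemma 6.1.** *Let $Q=p_2\cdots p_r$, $k=400\cdot6^rQ$ and $\beta=\frac12(12^rQ)^{-1/2}$. Balanced averages of $k$ boxes $\beta$-shatter at least $p_1Q/4$ points of $G$.*

*Proof Sketch.* The mixed-norm inequality places a cube inside the convex hull of the rank-one sign tensors. We sample from this hull and apply the Sauer–Shelah lemma. □

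The next lemma computes such averages with $k$ much larger than the width. Put $m'=\lfloor m/2\rfloor-1$. When $\sum_ip_i\le m'$, we identify $G$ with a subset of $\{0,1\}^m$ by concatenating one-hot codes and padding with zeros.

**Lemma 6.2.** *There are constants $c_0,C_0>0$ with the following property. Let $\sum_ip_i\le m'$, $0<\eta\le1/m$, $j=\lceil C_0\ln(1/\eta)\rceil$ and $R=\lceil k/m'\rceil$. Suppose that*
$$Rj\le l-2\qquad\text{and}\qquad(R-1)j\le L.$$
*Then for every balanced average $\varphi$ of $k$ boxes, some $f\in\mathcal F_l$ satisfies $|f-c_0\varphi|\le c_0\eta$ on $G$.*

*Proof Sketch.* The network computes $m'$ boxes every $j$ layers. One unit stores the results as a small perturbation of $J$. Although $g$ is applied to this unit in every layer, only a constant factor is lost in the positive semidefinite order. □

**Theorem 6.3.** *Fix an integer $a\ge1$, an expanding composition and the base kernels (3). Suppose that $m\ge C$, $l\ge C\ln m$, $\gamma\le c$ and $\min\{L,1/\gamma\}\le m^a$. Then $\dim_\gamma\mathcal F_l\ge cS^-$, where*
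$$S^-=\gamma^{-2}+\min\Big\{m\gamma^{-2},\ m^2\Big(1+\frac L{\ln m}\Big)\Big\}.$$

**Corollary 6.4.** *Under the assumptions of Theorem 6.3, put $\Delta_n=c\min\{1,\sqrt{S^-/n}\}$.*

1. *For some distribution, $\mathbb E\sup_{f\in\mathcal F_l}\big(\operatorname{err}(f)-\widehat{\operatorname{err}}_\gamma(f)\big)\ge\Delta_n$.*
2. *For every learning rule $\hat f$, some distribution gives $\operatorname{err}(\hat f)\ge\inf_{f\in\mathcal F_l}\operatorname{err}_\gamma(f)+\Delta_n$ with probability at least $1/65$.*

**Corollary 6.5.** *Take an expanding composition and the base kernels (3), with $m\ge C$, $l\ge C\ln m$ and $L\le m^a$. Then*
$$H\Big(\frac1{200Lm}\Big)\ge\frac{cLm^2}{\ln m},\qquad\operatorname{Pdim}\mathcal K_l\ge\frac{cLm^2}{\ln^2m}.$$

**Remark 6.6.** Consider polynomial layers, or Gaussian layers with $\nu>1$. There is no margin bound of order
$$\widetilde O\Big(\sqrt{(m^{1-\epsilon}\gamma^{-2}+l^{1-\epsilon}m^b)/n}\Big)$$
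for any fixed $\epsilon\in(0,1)$ and $b\ge1$. To see this, take $a\ge b/\epsilon$, $l=m^a$, $\gamma^{-2}=lm$ and $n=lm^2$. The proposed bound is $\widetilde O(m^{-\epsilon/2})$, whereas Corollary 6.4 gives an expected gap of at least $c/\sqrt{\ln m}$.

## 7. Discussion

**Why the compositions differ.** Near the constant kernel, a layer acts on $u=1-K$ approximately as a multiple of $u^\alpha$. When $\alpha=1$, relative differences survive from layer to layer, so one unit can retain the work of all earlier layers. A Laplacian layer halves these differences. For fixed $\nu>1$, our bounds are uniform in $\alpha$ and interpolate between the two cases through $L\asymp\min\{l,1/(1-\alpha)\}$.

**The assumptions.** Lemma 4.3 shows that two assumptions of Theorem 6.3 cannot be dropped. Gaussian layers with $\nu\le1$ have $\dim_\gamma\mathcal F_l=O(\gamma^{-2}\ln m)$ at every depth. Whenever $g'(1)$ is finite, reaching order $m\gamma^{-2}$ requires depth $\Omega(\ln m)$.

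**The pseudo-dimension.** Corollary 6.5 contradicts the bound $m$ in Theorem 6.2 of Zhang and Zhang. Their inequality (12) assumes that forming combinations does not increase the pseudo-dimension. However, the kernels being combined vary with the weights below them. For the networks (2), the order of their chaos bound remains valid, by the proof of Lemma 4.3.

## 8. Conclusion

For convex DMKMs with expanding layers, Theorems 5.2 and 6.3 determine the worst-case sample complexity up to logarithmic factors, within the range of Theorem 6.3. In additive margin bounds, the square-root dependence on the depth is optimal for polynomial and expanding Gaussian layers. It is unnecessary for Laplacian layers. We have not determined the exact logarithmic factors, the rate at depths below $C\ln m$, or the rate when both $L$ and $1/\gamma$ are superpolynomial in $m$.

## A. Appendix Outline

Appendices B, C and D prove the results of Sections 4, 5 and 6, respectively. Throughout, $h(u)=1-g(1-u)$, and $h^{\circ j}$ is its $j$-th iterate. In terms of $u^i_s=1-K^i_s(x,x')\in[0,2]$, the recursion (2) becomes
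$$u^i_s=h\Big(\sum_t\omega^i_{st}u^{i-1}_t\Big).$$

## B. Estimating the Covering Number and the Rademacher Complexity

### B.1. Proof of Lemma 4.1

The number $\mu=\max\{1,g'(1)\}$ is a Lipschitz constant for $g$ on $[-1,1]$. Put $\tau=\varepsilon/(4l\mu^l)$ and replace every weight $\omega$ by $(1-\tau)\omega+\tau/m$. For fixed inputs, this moves a combination by at most $2\tau$. The output therefore moves by at most $2\tau l\mu^l=\varepsilon/2$. It remains to cover the networks with weights in $[\tau/m,1]$ at radius $\varepsilon/2$.

Let $\chi(t)=\ln\frac{1+t}{1-t}$ and $\Delta(t,t')=|\chi(t)-\chi(t')|$. Each endpoint $\pm1$ is at distance $0$ from itself and $\infty$ from all other points. Then $|t-t'|\le\Delta(t,t')/2$. We use three facts.

1. *The map $g$ does not increase $\Delta$.* It extends to a holomorphic self-map of the open unit disc, and $\Delta$ is the hyperbolic distance on the real diameter. The Schwarz–Pick lemma says that such maps do not increase this distance.

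2. *A fixed convex combination does not increase the largest $\Delta$-distance between its inputs.* Let $z=\tanh(R/2)$ and $M(t)=(t+z)/(1+zt)$. Then $\Delta(t,t')\le R$ if and only if $t\le M(t')$ and $t'\le M(t)$. Since $M$ is concave on $[-1,1]$, these pairs form a convex set.

3. *If two probability vectors agree entrywise within a factor $e^\eta$, their combinations of the same inputs are within $\Delta$-distance $2\eta$.* Indeed, both quantities $1\pm\sum_s\omega_st_s=\sum_s\omega_s(1\pm t_s)$ change by a factor of at most $e^\eta$.

By induction, two networks whose weights agree within a factor $e^\eta$ have outputs within $\Delta$-distance $2l\eta$. These outputs differ by at most $l\eta$. Take $\eta=\varepsilon/(2l)$, and partition $[\tau/m,1]$ into $\lceil\ln(m/\tau)/\eta\rceil\le C(lm/\varepsilon)^3$ intervals of ratio at most $e^\eta$. There are at most $lm^2$ weights, which gives the bound. □

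### B.2. Proof of Lemma 4.2

Here $h(u)=1-e^{-\nu u^\alpha}$. On $[0,\infty)$ this function is increasing and concave with $h(0)=0$, so it is subadditive. With $B=\max\{\nu,2+1/\nu\}$,
$$h(zu)\le z^\alpha h(u)\ \ (z\ge1),\qquad h(u)\le Bu^\alpha,\qquad h(u)\ge u^\alpha/B\ \ (u\le2).\tag{4}$$
The last inequality uses $1-e^{-y}\ge y/(1+y)$.

**Step 1: collapsing the bottom layers.** Define $v^1=u^1$ and $v^i_s=(\max_t\omega^i_{st}v^{i-1}_t)^\alpha$. By induction,
$$v^i_s=\max_t\ a^i_{st}\,(u^1_t)^{\alpha^{i-1}},$$
where the coefficients $a^i_{st}\in[0,1]$ depend only on the weights.

If $u^{i-1}$ and $v^{i-1}$ agree within a factor $z$, then (4) shows that $u^i$ and $v^i$ agree within a factor $Bmz^\alpha$. Hence they agree within a factor $(Bm)^L$ in every layer.

**Step 2: signatures.** Put $A=2L\ln(Bm)+1$ and $\eta=\varepsilon/(16L)$. Let $j$ be the least positive integer such that $\alpha^jA\le\varepsilon/16$ or $j=l-1$. Define $\beta$ and $\tau$ by
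$$(4B)^L\beta^{\alpha^j}=\varepsilon/2,\qquad\beta=2\tau(Bm)^L.$$
Then $2m\tau\le\beta\le1$.

Partition $[0,1]$ into $[0,\tau]$ and intervals of ratio at most $e^\eta$. The *signature* of a network lists the cells containing the coefficients $a^{l-j}_{st}$ and the weights of its top $j$ layers. Any two numbers $\omega,\bar\omega$ in the same cell satisfy $\omega\le e^\eta\bar\omega+\tau$.

**Step 3: equal signatures give close outputs.** Let $u$ and $\bar u$ come from two networks with the same signature. We show that
$$u^i_s\le e^{A_i}\bar u^i_s+\beta_i\qquad(l-j\le i\le l),\tag{5}$$
where $A_{i+1}=\alpha(A_i+\eta)$ and $\beta_{i+1}=4B\beta_i^\alpha$.

In layer $l-j$ we have $v\le e^\eta\bar v+2\tau$. Step 1 then gives (5) with $A_{l-j}=A$ and $\beta_{l-j}=\beta$. If $j=l-1$, the networks agree in this layer, and we take $A_{l-j}=0$ instead.

All the $\beta_i$ are at least $2m\tau$, and $e^\eta\le3$. So (5) implies
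$$\sum_t\omega^{i+1}_{st}u^i_t\le e^\eta\sum_t\bar\omega^{i+1}_{st}u^i_t+2m\tau\le e^{A_i+\eta}\sum_t\bar\omega^{i+1}_{st}\bar u^i_t+4\beta_i.$$
Applying $h$, subadditivity and (4) gives (5) in layer $i+1$.

At the top, $A_l\le\alpha^jA_{l-j}+L\eta\le\varepsilon/8$ and $\beta_l\le(4B)^L\beta^{\alpha^j}=\varepsilon/2$. By symmetry,
$$|u^l_s-\bar u^l_s|\le2(e^{\varepsilon/8}-1)+\varepsilon/2\le\varepsilon.$$

**Step 4: counting.** Minimality of $j$ gives $\alpha^{-j}\le32A/\varepsilon$. Hence the number of cells, at most $2+\ln(1/\tau)/\eta$, is bounded by a fixed polynomial in $Lm/\varepsilon$.

Also, $j\le l$ and $j(1-\alpha)\le\ln\alpha^{-j}$. Since $L\ge\frac12\min\{l,1/(1-\alpha)\}$, we get $j\le2L\ln(32A/\varepsilon)$. A signature has $(j+1)m^2$ entries, and the bound follows. □

### B.3. Proof of Lemma 4.3

Let $d_2(K,K')^2=n^{-2}\sum_{i<j}(K-K')(x_i,x_j)^2$. Theorems 2 and 3 of Ying and Campbell (2010) state that a class of normalized kernels satisfies
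$$\hat U_D(\mathcal K)\le1+24e\int_0^1\ln\big(1+\mathcal N(\varepsilon,\mathcal K,d_2)\big)\,d\varepsilon,\qquad\mathcal N(\varepsilon,\mathcal K,d_2)\le2\Big(\frac{4e}{\varepsilon^2}\Big)^{\operatorname{Pdim}\mathcal K}.$$
By the reproducing property and Jensen's inequality, $n\hat R_D(\mathcal F_l)^2\le1+2\hat U_D(\mathcal K_l)$.

Expanding (2) expresses each deep kernel as a countable convex combination of monomials $\prod_t(K^1_t)^{e_t}$. Thus $\hat U_D(\mathcal K_l)$ is at most the chaos complexity of the monomials.

Divide the monomials into $3^m$ groups according to whether each exponent is zero, odd, or positive and even. Within a group, the sign of a monomial at a given pair is fixed. If that sign is nonzero, the logarithm of the absolute value is linear in $(e_t)$. Each group therefore has pseudo-dimension at most $m$. The union has covering number at most $2\cdot3^m(4e/\varepsilon^2)^m$, so $\hat U_D(\mathcal K_l)\le Cm$.

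For the second bound, substitute the same scalar for every base kernel. This shows that the monomials of degree $k$ have total weight $\pi_k$, the $k$-th coefficient of $g^{\circ(l-1)}$, whatever the network weights are. There are at most $m^k$ such monomials. Hence
$$\hat U_D(\mathcal K_l)\le C\sum_k\pi_k(1+k\ln m)=C\big(1+g'(1)^{l-1}\ln m\big).\qquad\square$$

## C. Generalization Bounds Based on the Uniform Covering Number

### C.1. Proof of Lemma 5.1

Let $\zeta=\gamma/10$, and let $f$ lie in the unit ball of $K\in\mathcal K_l$. Start with the residual $r=f$. While $|r(x_i)|>\zeta$ for some $i$, subtract $\zeta\operatorname{sgn}(r(x_i))K(\cdot,x_i)$ from $r$. Each step lowers $\|r\|^2$ by more than $\zeta^2$, so there are at most $\zeta^{-2}$ steps.

On the sample, $f$ is thus within $\zeta$ of a sum of at most $\zeta^{-2}$ terms $\pm\zeta K(\cdot,x_i)$. Replacing $K$ by an element of a $\zeta^2$-cover adds an error of at most $\zeta$. This produces at most $e^{H(\zeta^2)}\binom{2n+k}{k}$ balls of radius $2\zeta$. Choosing centers in $\mathcal F_l$ increases the radius to at most $4\zeta<\gamma/2$. This proves the first claim.

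If $N$ points are $\gamma$-shattered, then $2^N$ functions are pairwise $2\gamma$-separated on them. Hence
$$N\ln2\le H(\zeta^2)+k\ln(e+2eN/k)\le H(\zeta^2)+Ck+N/3,$$
which proves the second claim. □

### C.2. Proof of Theorem 5.2

A $\gamma$-shattered sample has $\hat R_D\ge\gamma$, so Lemma 4.3 gives $\dim_\gamma\mathcal F_l\le Cm\gamma^{-2}$. Lemmas 4.1, 4.2 and 5.1 give the other term of the minimum.

Each of the following quantities bounds $\sup_f(\operatorname{err}(f)-\widehat{\operatorname{err}}_\gamma(f))$ with probability at least $1-\delta$:
$$\sqrt{\frac8n\ln\frac{2\mathcal N_\infty(\gamma/2,\mathcal F_l,2n)}\delta},\qquad\frac C\gamma\,\mathbb E\hat R_D(\mathcal F_l)+C\sqrt{\frac{\ln(2/\delta)}n}.$$
The first is Theorem 10.1 of Anthony and Bartlett (1999), and the second is the margin bound of Koltchinskii and Panchenko (2002). Insert the same lemmas and use the smaller quantity. The last assertion follows by applying Hoeffding's inequality to a fixed near-minimizer of $\operatorname{err}_\gamma$. □

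## D. A Lower Bound Based on the Margin Dimension

Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{6}$$
We also use two facts from Aronszajn (1950). A function $f$ lies in the unit ball of $K$ if and only if $f\otimes f\preceq K$. The unit ball of a restriction of $K$ consists of the restrictions of functions in the unit ball of $K$.

### D.1. Proof of Lemma 6.1

Let $N=p_1Q$ and $b=(3^rQ)^{-1/2}$. A *sign product* is a function $z(x)=\prod_iz_i(x_i)$ with $z_i:[p_i]\to\{-1,1\}$.

**Step 1: a cube in the convex hull.** Fix $A\in\mathbb R^G$. Choose $z_2,\dots,z_r$ uniformly at random and put
$$Y_v=\sum_{x:\,x_1=v}A(x)\prod_{i\ge2}z_i(x_i).$$
By (6), independent signs satisfy $\mathbb E|\sum_s\sigma_sw_s|\ge3^{-1/2}\|w\|_2$. Apply this to one factor $z_i$ at a time, using $\mathbb E\|W\|_2\ge\|(\mathbb E|W_s|)_s\|_2$ between applications. We obtain
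$$\mathbb E|Y_v|\ge3^{-(r-1)/2}\|A(v,\cdot)\|_2\ge b\|A(v,\cdot)\|_1.$$
Taking $z_1(v)=\operatorname{sgn}Y_v$ shows that $\max_z\langle A,z\rangle\ge b\|A\|_1$. Since $A$ is arbitrary, the convex hull of the sign products contains $[-b,b]^G$.

**Step 2: sampling.** Given a labeling $\sigma$, let $\bar z$ be the average of $k_0=400/b^2$ independent sign products with mean $b\sigma$. By Chebyshev's inequality, $\Pr(\sigma(x)\bar z(x)<b/2)\le1/100$ for each $x$. Some such average therefore has margin $b/2$ outside a set $Z_\sigma$ of at most $N/100$ points.

**Step 3: a shattered subset.** There are at most $2^{0.09N}$ sets of at most $N/100$ points. So one set $Z$ equals $Z_\sigma$ for at least $2^{0.91N}$ labelings. These labelings have at least $2^{0.9N}$ distinct restrictions to $G\setminus Z$. Since $\sum_{i\le N/4}\binom Ni\le2^{0.82N}$, the Sauer–Shelah lemma gives more than $N/4$ points of $G\setminus Z$ on which they take every pattern.

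Finally,
$$z=\sum_{\tau\in\{-1,1\}^r}\Big(\prod_i\tau_i\Big)\mathbf 1\{z_i(x_i)=\tau_i\text{ for all }i\},$$
and the signs in this sum add to zero. Thus $2^{-r}\bar z$ is a balanced average of $2^rk_0=k$ boxes. Its margin is $2^{-r}b/2=\beta$. □

### D.2. Proof of Lemma 6.2

On $[0,1]$, the function $h$ is increasing and concave, with $h(0)=0$. Put $\rho(u)=uh'(u)/h(u)$, so that $\rho\le1$.

**Lemma D.1.** *For expanding $g$, there are constants $\kappa>1$, $u_0\in(0,\frac12]$ and $C$, and a point $u_*\in[u_0,1]$, such that:*

1. *$h(u)\ge\kappa u$ and $\rho(u)\ge\alpha e^{-C\sqrt u}$ for $0<u\le u_0$;*
2. *$h$ maps $[u_0,1]$ into itself;*
3. *$|h^{\circ j}(u)-u_*|\le\eta$ whenever $0<\eta\le u\le1$ and $j\ge C\ln(2/\eta)$.*

*Proof.* For $h(u)=1-(1-u)^d$, take $u_0=\frac12$ and $\kappa=\frac32$. For $u\le\frac12$, we have $h(u)\ge2u-u^2\ge\kappa u$ and $\rho(u)\ge(1-u)^{d-1}\ge e^{-2du}$.

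For $h(u)=1-e^{-z}$ with $z=\nu u^\alpha$, we have
$$\rho(u)=\frac{\alpha z}{e^z-1}\ge\alpha e^{-z}\ge\alpha e^{-\nu\sqrt u}.$$
If $\nu>1$, the inequality $h(u)\ge1-e^{-\nu u}$ supplies $\kappa$ and $u_0$ independently of $\alpha$. In the Laplacian case they exist because $h(u)/u\to\infty$ as $u\to0$. This proves part 1, and part 2 follows by monotonicity.

By part 1, an orbit starting at $u\ge\eta$ enters $[u_0,1]$ within $\lceil\log_\kappa(1/\eta)\rceil$ steps. In the polynomial case, each further step at least halves the distance to $u_*=1$. In the other case, $\rho\le\nu u_0/(e^{\nu u_0}-1)<1$ on $[u_0,1]$. So $h$ is a contraction there for the metric $|\ln u-\ln u'|$, which dominates $|u-u'|$. Its fixed point is $u_*$. □

We say that a normalized kernel $P$ *holds a kernel $M$ at level $\xi\in(0,1]$* if $P\succeq(1-\xi)J+\xi M$.

**Lemma D.2.** *If $P$ holds $M$ at level $\xi$, then $g(P)$ holds $\rho(\xi)M$ at level $h(\xi)$.*

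*Proof.* Write $P=(1-\xi)J+W$ with $W\succeq\xi M\succeq0$. The binomial theorem and the Schur product theorem give
$$P^k\succeq(1-\xi)^kJ+k(1-\xi)^{k-1}W.$$
Summing against the coefficients of $g$ yields $g(P)\succeq(1-h(\xi))J+h'(\xi)\xi M$. □

We now construct the network for $\varphi=\frac1k\sum_s\epsilon_s\mathbf 1_{B_s}$. All kernels are restricted to $G\cup\{0\}$. Each layer has one constant unit, $m'$ copy units, $m'$ workers and one accumulator, which is at most $m$ units in total. Unused units have arbitrary weights.

**Constant and copy units.** These units give weight one to their own predecessors. Since $K^1_m=J$ on $G\cup\{0\}$ and $g(1)=1$, the kernel $J$ is available in every layer. For $t\le m'$, copy unit $t$ satisfies
$$1-K^i_t(x,0)=c_ix_t,\qquad c_i=h^{\circ(i-1)}(1-e^{-1})\in[u_0,1].$$

**Workers.** For a box $B$, let $T$ be the set of one-hot coordinates that $B$ excludes. Then $x\in B$ if and only if $\sum_{t\in T}x_t=0$.

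A worker starting in layer $i+1$ gives weight $1/m$ to each copy unit in $T$, and the remaining weight to $J$. In the next $j-1$ layers it gives weight one to its predecessor. Its final kernel $K_B$ satisfies
$$1-K_B(x,0)=h^{\circ j}\Big(\frac{c_i}m\sum_{t\in T}x_t\Big).$$
The argument of $h^{\circ j}$ is $0$ on $B$ and lies in $[u_0/m,1]$ on $G\setminus B$. Apply Lemma D.1 with accuracy $u_0\eta$. If $C_0$ is large enough,
$$|K_B(x,0)-(1-u_*)-u_*\mathbf 1_B(x)|\le u_*\eta\qquad(x\in G).\tag{7}$$

We process the $k$ boxes in $R$ consecutive batches, with the last batch finishing in layer $l-1$. This is possible because $Rj\le l-2$. The first batch finishes in layer $i_0=l-1-(R-1)j$.

**The accumulator.** For $i_0<i\le l$, let $k_i$ be the number of boxes finished before layer $i$, and let $M_i$ be the average of their kernels. Put
$$\xi_i=u_0\kappa^{i-l},\qquad\theta_i=\prod_{i_0<s<i}\rho(\xi_s)\le1.$$
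We choose the accumulator's input $P_i$ so that it holds $\theta_iM_i$ at level $\xi_i$.

Start with $P_{i_0+1}=(1-\xi_{i_0+1})J+\xi_{i_0+1}M_{i_0+1}$. To form $P_{i+1}$, use these weights:

- $\dfrac{k_i}{k_{i+1}}\cdot\dfrac{\xi_{i+1}}{h(\xi_i)}$ on the accumulator's kernel $g(P_i)$;
- $\dfrac{\xi_{i+1}}{k_{i+1}}$ on each of the $k_{i+1}-k_i$ kernels finished in layer $i$;
- the remainder on $J$.

The remainder is nonnegative because $\xi_{i+1}=\kappa\xi_i\le h(\xi_i)\le1$. By Lemma D.2, $P_{i+1}$ holds, at level $\xi_{i+1}$, the kernel
$$\frac1{k_{i+1}}\Big(k_i\theta_{i+1}M_i+\sum_{B\text{ finished in layer }i}K_B\Big)\succeq\theta_{i+1}M_{i+1}.$$
This completes the induction.

One more application of Lemma D.2 shows that the output satisfies $g(P_l)\succeq u_0\prod_{i_0<s\le l}\rho(\xi_s)\,M_l$. By Lemma D.1,
$$\prod_{i_0<s\le l}\rho(\xi_s)\ge\alpha^{(R-1)j+1}\exp\Big(-\frac C{1-\kappa^{-1/2}}\Big).$$
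We have $\alpha\ge4^{-(1-\alpha)}$ on $[\frac12,1]$ and $L(1-\alpha)\le1$, so $\alpha^L\ge\frac14$. Since $(R-1)j\le L$, there is a constant $\theta>0$ with
$$g(P_l)\succeq\theta M_l=\frac\theta k\sum_sK_{B_s}.$$

**The predictor.** Let $f_0=\frac1k\sum_s\epsilon_sK_{B_s}(\cdot,0)$. Each section $K_{B_s}(\cdot,0)$ has unit norm for its own kernel. By the Cauchy–Schwarz inequality,
$$f_0\otimes f_0\preceq\frac1k\sum_sK_{B_s}(\cdot,0)\otimes K_{B_s}(\cdot,0)\preceq M_l.$$
Hence $\sqrt\theta f_0$ extends to a member of $\mathcal F_l$. The signs sum to zero, so (7) gives $|f_0-u_*\varphi|\le u_*\eta$ on $G$. Take $c_0=u_0\sqrt\theta$ and $f=c_0f_0/u_*$. □

### D.3. Proof of Theorem 6.3

It suffices to shatter a constant fraction of each of the two terms of $S^-$.

**The first term.** Take $N$ points whose first coordinates are far apart, and use the kernel $g^{\circ(l-1)}(K^1_1)$. As their separation grows, the Gram matrix tends to $(1-u)J+uI$, where $u=h^{\circ(l-1)}(1)\ge u_0$. For large separation it therefore dominates $u_0I/2$. Every vector $\gamma\sigma$ then lies in the unit ball, provided that $N\le u_0/(2\gamma^2)$.

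**The second term.** Put
$$\Lambda=\min\{\gamma^{-2},\,m(1+L/\ln m)\},\qquad r=2a+3,\qquad p=\lfloor m'/r\rfloor.$$
For large $m$, the assumption on $\min\{L,1/\gamma\}$ gives $\Lambda\le m^{2a+1}\le p^{r-1}$. Let $c_2\le1$ be a small constant chosen below. When $m$ and $1/\gamma$ are large enough, $c_2\Lambda\ge1$.

Take $p_1=p$, and choose $p_2,\dots,p_r\in[p]$ with product $Q\in[c_2\Lambda/2,\,c_2\Lambda]$. To do so, use as many factors $p$ as possible, then one rounded-down factor, and then ones. We have $\sum_ip_i\le m'$.

Let $k$ and $\beta$ be as in Lemma 6.1, and put $\eta=\min\{1/m,\beta/2\}$. Since $Q\le m^{2a+1}$, there are constants $C_1,C_2$ independent of $c_2$ such that
$$j\le C_1\ln m,\qquad k/m'\le C_2c_2(1+L/\ln m).$$

We check the conditions of Lemma 6.2 for small $c_2$. If $L\le\ln m$, then $R=1$. Otherwise $(R-1)j\le2C_1C_2c_2L$. In both cases $(R-1)j\le L/2$. Hence $Rj\le l/2+C_1\ln m\le l-2$ when $l\ge C\ln m$.

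By Lemmas 6.1 and 6.2, $\mathcal F_l$ shatters at least $pQ/4\ge cm\Lambda$ points with margin
$$c_0(\beta-\eta)\ge\frac{c_0}4(12^rQ)^{-1/2}\ge\frac{c_0}4(12^rc_2)^{-1/2}\gamma.$$
This is at least $\gamma$ when $c_2$ is small enough. □

### D.4. Proof of Corollary 6.4

Fix a $\gamma$-shattered set of size $N\ge cS^-$.

For part 1, draw $x$ uniformly from this set and let $y$ be an independent uniform sign. Every $f$ has error $\frac12$. Put $Y_x=\sum_{i:x_i=x}y_i$. A function that follows the majority label at every point with margin $\gamma$ has
$$\widehat{\operatorname{err}}_\gamma(f)=\frac12-\frac1{2n}\sum_x|Y_x|.$$
With $s=n/N$, we have $\mathbb EY_x^2=s$ and $\mathbb EY_x^4\le s+3s^2$. By (6), the expected gap is at least $\frac12(1+3s)^{-1/2}\ge\frac14\min\{1,\sqrt{N/n}\}$.

For part 2, note that $\inf_f\operatorname{err}_\gamma(f)$ equals the Bayes error for every distribution on the shattered set. By Theorem 5.2 of Anthony and Bartlett (1999), learning a class of VC dimension $N$ to excess error $\varepsilon<1/64$, with failure probability $\delta<1/64$, requires at least $N/(320\varepsilon^2)$ samples. Apply this to the class of all labelings of the set, with $\delta=1/65$ and $\varepsilon=\frac1{65}\min\{1,\sqrt{N/n}\}$. □

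### D.5. Proof of Corollary 6.5

Take $\gamma^{-2}=m(1+L/\ln m)\le2Lm$. Theorem 6.3 gives a $\gamma$-shattered set of size $N=\lceil cm\gamma^{-2}\rceil$. Let $H_0$ be the entropy, at scale $\gamma^2/100$, of $\mathcal K_l$ restricted to this set.

Lemma 5.1 gives $N\le C(\gamma^{-2}+H_0)$. For large $m$, it follows that $H_0\ge cN\ge cLm^2/\ln m$. Since $H(1/(200Lm))\ge H_0$, the first claim holds.

The restricted kernels are $[0,1]$-valued functions on $N^2$ pairs. By Theorem 12.2 of Anthony and Bartlett (1999), their $\varepsilon$-covering number is at most $(eN^2/\varepsilon)^{\operatorname{Pdim}\mathcal K_l}$. Both $N$ and $1/\gamma$ are polynomial in $m$, so $H_0\le C\operatorname{Pdim}(\mathcal K_l)\ln m$. This proves the second claim. □
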